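\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\CC}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\hC}{\widehat C}
\newcommand{\hh}{\widehat h}
\newcommand{\heta}{\widehat\eta}
\newcommand{\reg}{\operatorname{regret}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Fast and Minimax Optimal Rates for\\Multi-class Non-Decomposable Performance Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
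\maketitle

\begin{abstract}
We study how quickly one can learn a multi-class classifier whose performance is a non-decomposable function of its confusion matrix. Existing regret bounds, beginning with that of Ramaswamy, Narasimhan and Agarwal for the BayesCG algorithm, are of order $\epsilon+m^{-1/2}$. Here $\epsilon$ is the error of a class probability estimate and $m$ is the number of examples used to post-process it. We show that, under the original hypotheses, BayesCG pays only for the part of these errors that exceeds the margin of the optimal classifier. With margin exponent $\alpha$ and uniform error $\epsilon$, its regret is $O((\epsilon+m^{-1/2})^{1+\alpha})$. For concave metrics with $\nu$-H\"older gradients, including non-differentiable ones ($\nu=0$), a smoothed version has regret $O(\epsilon^{1+\alpha}+m^{-\max\{1+\nu,\,\nu(1+\alpha)\}/2})$. We prove matching lower bounds, and determine the minimax rates of the AM, G-mean, H-mean, Q-mean and min-max metrics for every fixed number of classes. For the G-, H- and Q-means the sampling error is $O(1/m)$ with no margin assumption at all. The improved dependence on $\epsilon$ extends to non-concave metrics, with an efficient algorithm in the quasi-concave case.
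\end{abstract}

\section{Introduction}
Multi-class classifiers are often judged by a nonlinear function of the confusion matrix, such as the G-mean, the H-mean, the worst-class recall or an F-measure. Ramaswamy, Narasimhan and Agarwal \cite{RNA} gave the first efficient consistent algorithm for a large family of such metrics. Their BayesCG algorithm takes an estimate $\heta$ of the class probabilities $\eta$ and runs the conditional gradient (CG) method for $T$ steps on $m$ held-out examples. For $n$ classes and a concave, $L$-Lipschitz, $\beta$-smooth metric, their main result \cite[Theorem 10]{RNA} bounds the regret by
\begin{equation}\label{eq:old}
4L\,\E\|\heta(X)-\eta(X)\|_1+\widetilde O\big(\beta n^3/\sqrt m\big)+O(\beta/T).
\end{equation}
Later work has widened the family of metrics and improved the dependence on $n$, but the multi-class population bounds have remained first order in both errors. For binary accuracy, much faster rates hold when few instances lie near the decision boundary \cite{AT}. The obstacle to such rates here is that the boundary depends on the optimal confusion matrix, which is unknown, and the cost-sensitive problems solved along the way may have no margin.

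In this paper, we show that a margin at the optimum alone is enough. Let $\gamma(x)$ be the gap between the best and second best labels at $x$ under the optimal gain matrix. With no additional hypothesis, we strengthen \eqref{eq:old} to
\begin{equation}\label{eq:new}
\E\Big[\Big(4L\|\heta(X)-\eta(X)\|_1+\widetilde O\big(\beta n/\sqrt m\big)-\gamma(X)\Big)_+\Big]+O(\beta/T)
\end{equation}
(Theorem \ref{thm:smooth}). For example, suppose $\eta(X)$ has a bounded density, the optimal gain matrix has distinct columns, and $\heta$ has uniform error $\epsilon$. Then the statistical error in \eqref{eq:new} is $O(\epsilon^2+1/m)$, the square of that in \eqref{eq:old}.

We then treat arbitrary concave Lipschitz metrics and show that the sampling error is governed by the modulus of continuity of the gradient (Theorem \ref{thm:concave}). Table \ref{tab:rates} lists the resulting rates. Each row has a lower bound that matches it in $\epsilon$ and $m$, with no logarithmic gap (Theorem \ref{thm:lower}). We do not try to optimize the dependence on $n$.

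Our proofs never estimate the optimal gain matrix. The error of each CG step is charged to the instances on which that step disagrees with the optimal classifier. Disagreement is affine in the classifier, so these charges add up to a charge on the final mixture, where the margin can absorb them. For smooth concave metrics, a reflection argument also cancels the first-order sampling error.

\begin{table}[t]
\centering\small
\caption{With margin exponent $\alpha\ge0$ and $L^p$ class probability error $\epsilon$, the expected regret is $O(\epsilon^{\theta}+m^{-\lambda})$, where $\theta=p(1+\alpha)/(p+\alpha)$. The bound \eqref{eq:old} has $\theta=1$ and $\lambda=1/2$. The first four rows are optimal for the family as a whole, and the last three for each metric separately.}
\label{tab:rates}
\medskip
\begin{tabular}{llll}
\hline
Metric & $\lambda$ & Efficient & Result\\
\hline
Lipschitz (e.g.\ macro F$_1$) & $1/2$ & no & Theorem \ref{thm:general}\\
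Lipschitz, quasi-concave (e.g.\ micro F$_1$) & $1/2$ & yes & Corollary \ref{cor:quasi}\\
Smooth, concave over feasible matrices (as in \cite{RNA}) & $(1+\alpha)/2$ & yes & Theorem \ref{thm:smooth}\\
Concave, $\nu$-H\"older gradient & $\max\{1+\nu,\nu(1+\alpha)\}/2$ & yes & Theorem \ref{thm:concave}\\
\hline
AM & $(1+\alpha)/2$ & yes & Corollary \ref{cor:named}\\
G-mean, H-mean, Q-mean & $\max\{2,1+\alpha\}/2$ & yes & Corollary \ref{cor:named}\\
Min-max & $1/2$ & yes & Corollary \ref{cor:named}\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
The framework of \cite{RNA} was extended in \cite{NRSA,JMLR} to fractional-linear metrics, non-smooth concave metrics and constraints, with regret of order $\epsilon+m^{-1/2}$ up to logarithms. For smooth concave metrics, Kot{\l}owski et al.\ \cite{OMMA} bound the online regret of the empirical utility by $O(\epsilon+\log m/m)$. This is the closest precedent for our $1/m$ terms. The recent population guarantee for that method is of order $\epsilon+m^{-1/2}$ \cite{KWD}, and the same paper proves an $m^{-1/2}$ lower bound for a fractional-linear metric when $\eta$ is known.

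Margin conditions originate with Mammen and Tsybakov \cite{MT}, and their use for plug-in classifiers is due to Audibert and Tsybakov \cite{AT}. For \emph{binary} non-decomposable metrics, where a single threshold is tuned, fast rates were obtained by Yan et al.\ \cite{Yan}, by Chzhen \cite{Chzhen} for the F-measure, and by Della Vecchia \cite{DV} for fractional-linear metrics. Fast rates are also known for linear objectives under Neyman--Pearson or fairness constraints \cite{Tong,Denis,ZCD,HZ}. Some of those analyses locate the threshold using a lower bound on the mass near the boundary, which we do not need. To our knowledge, ours are the first fast or margin-dependent minimax rates for general multi-class non-decomposable metrics.

Several of our tools are borrowed. Lemma \ref{lem:uc} is an $\ell_1$ version of \cite[Lemma 6]{RNA}. Lemma \ref{lem:gamma} and the pointwise comparison in Lemma \ref{lem:dis} adapt arguments of \cite{AT}. Lemma \ref{lem:cg} is the standard CG recursion \cite{Jaggi}, and running CG on a smoothed objective follows \cite{Lan}. The lower bounds use the methods of Le Cam and Assouad \cite{Tsybakov}.

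\medskip\noindent\textbf{Organization.} Section \ref{sec:prelim} sets up the problem and defines the margin. Section \ref{sec:general} treats general metrics by a brute-force search over mixtures. Section \ref{sec:cg} contains the main upper bounds, and Section \ref{sec:lower} the lower bounds. Proofs omitted from the text are in the Appendix.

\section{Preliminaries and Background}\label{sec:prelim}
\textbf{Notations.} Let $n\ge2$ and $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the probability simplex with vertices $e_1,\dots,e_n$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\ip\cdot\cdot$ are entrywise, and $g_y$ is column $y$ of $G$. Lipschitz constants refer to $\|\cdot\|_1$. A function $f$ is $\beta$-smooth if $\|\nabla f(A)-\nabla f(B)\|_\infty\le\beta\|A-B\|_1$. We write $\partial f$ for the superdifferential of a concave function, and $z_+=\max\{z,0\}$.

\medskip\noindent\textbf{Problem Setup.} Let $D$ be a distribution on $\X\times[n]$ with class probabilities $\eta(x)\in\Delta_n$ and priors $\pi_y$. A randomized classifier $h:\X\to\Delta_n$ has confusion matrix $C[h]=\E[\eta(X)h(X)^\top]$. The set $\CC_D$ of all such matrices is convex, and it is compact by weak$^*$ compactness of the set of classifiers. For a metric $\psi$ that is continuous on $\CC_D$, fix an optimal classifier $h^*$, and put
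\[
C^*=C[h^*],\qquad \reg[h]=\psi(C^*)-\psi(C[h]).
\]
The learner receives a fixed function $\heta:\X\to\Delta_n$, typically trained on separate data, and a sample $S\sim D^m$. We write $\hC[h]$, $\widehat\pi_y$ and $\CC_S$ for the empirical versions of $C[h]$, $\pi_y$ and $\CC_D$. An expectation of a function of $X$ is taken with $S$ fixed, and $\E_S$ averages over $S$.

\medskip\noindent\textbf{Plug-in Classifiers.} For $G\in\R^{n\times n}$, the classifier $u_G$ predicts the largest label maximizing $g_y^\top\heta(x)$. Let $\HH=\{u_G:G\in\R^{n\times n}\}$, and let $\conv\HH$ be the set of its finite mixtures. The two sources of error are
\[
\xi(x)=\|\heta(x)-\eta(x)\|_1,\qquad \zeta=\sup_{h\in\conv\HH}\|\hC[h]-C[h]\|_1 .
\]
\begin{lem}[\textbf{Uniform Convergence of Confusion Matrices}]\label{lem:uc}
For an absolute constant $c_0$, with probability at least $1-\delta$ we have $\zeta\le c_0\sqrt{(n^2\log n+\log(1/\delta))/m}$. Hence $\E_S\zeta^k=O(m^{-k/2})$ for each fixed $n$ and $k\ge0$.
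\end{lem}

\noindent\textbf{Margin.} We call $G^*$ an \emph{optimal gain matrix} if
\begin{equation}\label{eq:gain}
0\le\ip{G^*}{C^*-C}\le\psi(C^*)-\psi(C)\qquad\text{for all }C\in\CC_D .
\end{equation}
If $\psi$ is differentiable at $C^*$, then $\nabla\psi(C^*)$ satisfies the left inequality. If $\psi$ is also concave over $\CC_D$, it satisfies both. If $\psi$ is concave on $\R^{n\times n}$, some element of $\partial\psi(C^*)$ satisfies both.

The \emph{margin} $\gamma(x)$ is the largest of the scores $g_y^{*\top}\eta(x)$ minus the second largest, and is zero at a tie. For a nonnegative function or constant $Z$, define
\[
\Gamma(Z)=\E\big[(Z(X)-\gamma(X))_+\big]\le\E Z .
\]
Our bounds in terms of $\Gamma$ need no margin condition. To turn them into rates we use the following one, which is vacuous when $\alpha=0$.

\medskip\noindent\textbf{Assumption M.} For some $\alpha\ge0$ and $M\ge1$, we have $\P(\gamma(X)\le t)\le Mt^\alpha$ for all $t>0$.

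\medskip\noindent If $\eta(X)$ has a bounded density on $\Delta_n$ and $G^*$ has distinct columns, this holds with $\alpha=1$, because $\gamma\le t$ confines $\eta$ to finitely many slabs of width $O(t)$. Assumption M is thus a quantitative counterpart of the continuity assumption in \cite{RNA}.

\begin{lem}[\textbf{Bounds on $\Gamma$}]\label{lem:gamma}
We have $2\Gamma(Z+Z')\le\Gamma(2Z)+\Gamma(2Z')$. Under Assumption M, $\Gamma(Z)\le(M+1)\|Z\|_{L^p}^{\theta}$ for all $p\in[1,\infty]$, where $\theta=p(1+\alpha)/(p+\alpha)$, read as $1+\alpha$ when $p=\infty$.
\end{lem}
In all rate statements, $\epsilon$ is an upper bound on $\|\xi\|_{L^p}$, and $O(\cdot)$ hides constants that depend only on $n$, $\alpha$, $M$ and the constants named in the hypotheses.

\section{Fast Rates for a General Multi-class Performance Metric Based on a Brute-force Search}\label{sec:general}
We first show that mixtures of plug-in classifiers can approximate $C^*$ much more accurately than $\heta$ approximates $\eta$. No concavity is needed for this.

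\begin{thm}[\textbf{Regret Bound for Brute-force Search Over Mixtures}]\label{thm:general}
Let $G^*$ satisfy the left inequality in \eqref{eq:gain}, with $\|G^*\|_\infty\le L$. Then
\[
\inf_{h\in\conv\HH}L\|C[h]-C^*\|_1\le\Gamma(4L\xi).
\]
If moreover $\psi$ is $L$-Lipschitz on $\CC_D\cup\CC_S$ and $\hh$ maximizes $\psi(\hC[h])$ over $\conv\HH$, then
\[
\reg[\hh]\le\Gamma(4L\xi)+2L\zeta .
\]
\end{thm}
The maximizer exists because $\HH$ gives rise to finitely many empirical confusion matrices. The proof, like those that follow, uses the probability that $h$ disagrees with $h^*$ at $x$:
\[
\chi_h(x)=1-h(x)^\top h^*(x)\in[0,1].
\]
Note that $\chi_h$ is affine in $h$.

\begin{lem}[\textbf{Disagreement Inequalities}]\label{lem:dis}
For every classifier $h$ and matrix $G$:
\begin{enumerate}
\item[(a)] $\|C^*-C[h]\|_1\le2\E\chi_h$.
\item[(b)] $\ip G{C^*-C[u_G]}\le2\|G\|_\infty\E[\xi\chi_{u_G}]$.
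\item[(c)] Under the left inequality in \eqref{eq:gain}, $\ip{G^*}{C^*-C[h]}\ge\E[\gamma\chi_h]$.
\item[(d)] Under \eqref{eq:gain}, if $\reg[h]\le\E[Z\chi_h]+b$, then $\reg[h]\le\Gamma(2Z)+2b$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By the dual formula for the distance to a convex set, the infimum equals
\[
\sup_{\|A\|_\infty\le L}\ \inf_{u\in\HH}\ip A{C^*-C[u]}.
\]
Given $A$, take $u=u_{A+G^*}$. Parts (b) and (c) of Lemma \ref{lem:dis} give
\[
\ip A{C^*-C[u]}=\ip{A+G^*}{C^*-C[u]}-\ip{G^*}{C^*-C[u]}\le\E[(4L\xi-\gamma)\chi_u]\le\Gamma(4L\xi).
\]
For the second claim, every $h\in\conv\HH$ satisfies
\[
\psi(C[\hh])\ge\psi(\hC[h])-L\zeta\ge\psi(C^*)-L\|C[h]-C^*\|_1-2L\zeta.\qedhere
\]
\end{proof}

\begin{rem}[\textbf{Necessity of mixtures}]
Deterministic plug-in rules cannot achieve this bound, even when $h^*$ is deterministic. Take two classes, the min-max metric (the smallest recall), and a small $\epsilon$. Put mass $\epsilon^\alpha/2$ on each of two points with $\eta_1=(1\pm\epsilon)/2$ and $\heta_1=1/2$. Split the remaining mass equally between two points with $\heta=\eta=e_1$ and $\heta=\eta=e_2$. Then $G^*=I$, both optimal recalls equal $1-\epsilon^\alpha(1-\epsilon)/2$, and $\Gamma(4L\xi)=O(\epsilon^{1+\alpha})$. A deterministic function of $\heta$ labels the first two points alike. One of its recalls is therefore at most $1-\epsilon^\alpha$, and its regret is at least $\epsilon^\alpha/2$.
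\end{rem}

\section{Fast Rates for Efficient Algorithms Based on the Conditional Gradient Method}\label{sec:cg}
For concave metrics a good mixture can be found efficiently. Algorithm \ref{alg} restates the method of \cite{RNA}, and our first result keeps the hypotheses under which it was analyzed there.

\begin{algorithm}[h]
\caption{BayesCG \cite{RNA}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\heta$, $S$, a differentiable function $f$, a number of steps $T$
\STATE Choose any $h^0\in\HH$
\FOR{$j=1$ to $T$}
\STATE $G^j=\nabla f(\hC[h^{j-1}])$, \quad $u^j=u_{G^j}$, \quad $h^j=\big(1-\frac2{j+1}\big)h^{j-1}+\frac2{j+1}u^j$
\ENDFOR
\STATE \textbf{Output:} $\hh=h^T=\sum_{j=1}^Tw_ju^j$, where $w_j=\frac{2j}{T(T+1)}$
\end{algorithmic}
\end{algorithm}

\begin{thm}[\textbf{Margin-adaptive Regret Bound for BayesCG}]\label{thm:smooth}
Let $\psi$ be concave over $\CC_D$ and $\beta$-smooth on $\CC_D\cup\CC_S$, with $\|\nabla\psi\|_\infty\le L$ on $\CC_S$. Let $G^*=\nabla\psi(C^*)$. Algorithm \ref{alg} with $f=\psi$ satisfies
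\[
\reg[\hh]\le\Gamma(4L\xi+4\beta\zeta)+16\beta/T .
\]
If these hypotheses hold for every $S$, then under Assumption M,
\[
\E_S\reg[\hh]=O\big(\epsilon^\theta+m^{-(1+\alpha)/2}+1/T\big).
\]
\end{thm}
Replacing $\gamma$ by zero recovers \eqref{eq:old}. For the proof we need a form of the CG recursion that retains the contribution of each step.

\begin{lem}[\textbf{Averaged CG Inequality}]\label{lem:cg}
Let $f$ be $\beta$-smooth on a convex set of $\ell_1$ diameter at most $2$ that contains $B_0,U_1,\dots,U_T$. Let $B_j=(1-\frac2{j+1})B_{j-1}+\frac2{j+1}U_j$, and let $\ell_j$ be the affine tangent to $f$ at $B_{j-1}$. Then
$f(B_T)\ge\sum_jw_j\ell_j(U_j)-8\beta/T$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Apply Lemma \ref{lem:cg} with $B_j=C[h^j]$ and $U_j=C[u^j]$. The slope $P^j=\nabla\psi(C[h^{j-1}])$ of $\ell_j$ satisfies $\|P^j-G^j\|_\infty\le\beta\zeta$, and concavity gives $\ell_j(C^*)\ge\psi(C^*)$. By Lemma \ref{lem:dis}(a,b),
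\[
\psi(C^*)-\ell_j(U_j)\le\ip{P^j}{C^*-U_j}\le\ip{G^j}{C^*-U_j}+\beta\zeta\|C^*-U_j\|_1\le\E[(2L\xi+2\beta\zeta)\chi_{u^j}].
\]
Since $\sum_jw_j\chi_{u^j}=\chi_{\hh}$, averaging yields
\[
\reg[\hh]\le\E[(2L\xi+2\beta\zeta)\chi_{\hh}]+8\beta/T.
\]
Lemma \ref{lem:dis}(d) gives the first claim. The rate follows from Lemmas \ref{lem:uc} and \ref{lem:gamma}, where we use $p=\infty$ for the term $\beta\zeta$, which is constant in $x$.
\end{proof}

We now drop differentiability. Let $\Psi:\R^{n\times n}\to\R$ be concave and $L$-Lipschitz. Given a numerical tolerance $\tau>0$, \emph{smoothed BayesCG on $\Psi$} means Algorithm \ref{alg} run on the Moreau envelope
\[
f(C)=\max_B\Big\{\Psi(B)-\frac{\|B-C\|_2^2}{2\mu}\Big\},\qquad \mu=\frac{\tau}{L^2n^2},\qquad T=\Big\lceil\frac{16L^2n^2}{\tau^2}\Big\rceil .
\]
Each step requires one strongly concave maximization in $n^2$ variables and $O(mn^2)$ further operations. The analysis involves the following modulus, which the algorithm does not need to know:
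\[
\kappa(r)=\sup\big\{\|G-G'\|_\infty:\ G\in\partial\Psi(C),\ G'\in\partial\Psi(C'),\ \|C-C'\|_1\le r\big\}\le2L .
\]

\begin{thm}[\textbf{Regret Bound for Arbitrary Concave Lipschitz Metrics}]\label{thm:concave}
Let $\psi:\R^{n\times n}\to\R$ be concave and $L$-Lipschitz, and let $G^*\in\partial\psi(C^*)$ satisfy \eqref{eq:gain}. Smoothed BayesCG on $\Psi=\psi$ satisfies
\[
\reg[\hh]\le\min\Big\{\Gamma(4L\xi)+4\zeta\kappa(\zeta),\ \ \Gamma\big(4L\xi+4\kappa(\zeta+2\tau/L)\big)\Big\}+2\tau .
\]
In particular, suppose that Assumption M holds, that $\kappa(r)\le\beta r^\nu$ for some $\nu\in[0,1]$, and that $\tau\le m^{-1-\alpha/2}$. Then
\[
\E_S\reg[\hh]=O\big(\epsilon^\theta+m^{-\max\{1+\nu,\ \nu(1+\alpha)\}/2}\big).
\]
\end{thm}
A concave Lipschitz function on a convex set extends to one on $\R^{n\times n}$, so the case $\nu=0$ covers all such metrics. For $\nu>0$ the H\"older condition is required of the extension. When $\nu=1$, the sampling error is $O(1/m)$ for every distribution.

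The theorem follows from three inequalities, which we state for a function $\Psi$ that may depend on $S$ and need not be maximized by $h^*$.

\begin{lem}[\textbf{Comparison Inequalities for Smoothed BayesCG}]\label{lem:comp}
Let $\hh$ be the output of smoothed BayesCG on $\Psi$. Put $\bar C=C[\hh]$ and $W=2L\,\E[\xi\chi_{\hh}]$. For every $G\in\partial\Psi(C^*)$,
\begin{align}
\Psi(C^*)-\Psi(\bar C)&\le W+2L\zeta+\tau,\label{eq:a}\\
\Psi(C^*)-\Psi(\bar C)+\ip G{C^*-\bar C}&\le2W+4\zeta\kappa(\zeta)+2\tau,\label{eq:b}\\
\Psi(C^*)-\Psi(\bar C)&\le W+2\kappa(\zeta+2\tau/L)\,\E\chi_{\hh}+\tau.\label{eq:c}
\end{align}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:concave}]
By Lemma \ref{lem:dis}(c), $2W-\ip{G^*}{C^*-\bar C}\le\Gamma(4L\xi)$. So \eqref{eq:b} with $G=G^*$ gives the first bound. The second follows from \eqref{eq:c} and Lemma \ref{lem:dis}(d). By Lemmas \ref{lem:uc} and \ref{lem:gamma}, their expectations are $O(\epsilon^\theta+m^{-(1+\nu)/2})$ and $O(\epsilon^\theta+m^{-\nu(1+\alpha)/2})$ respectively.
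\end{proof}

The same lemma gives an efficient algorithm for quasi-concave metrics. These include the fractional-linear metrics of \cite{NRSA} and their minima, such as the worst-class F-measure.

\begin{cor}[\textbf{Regret Bound for Quasi-concave Metrics}]\label{cor:quasi}
Let $\psi:\K\to[0,1]$ be quasi-concave and $L$-Lipschitz on a closed convex set $\K\supseteq\CC_D\cup\CC_S$. For each $v\in\{0,\tau,2\tau,\dots\}$ such that $\K_v=\{\psi\ge v\}$ is nonempty, run smoothed BayesCG on $\Psi_v(C)=-L\min_{B\in\K_v}\|C-B\|_1$. Let $\hh$ be the output with the largest value of $\psi(\hC[\cdot])$. For any optimal gain matrix,
\[
\reg[\hh]\le\Gamma(4L\xi)+6L\zeta+4\tau .
\]
\end{cor}
The matrix $G^*=0$ is always admissible and gives a first-order bound. If $\psi(C)=\ip AC/\ip BC$ with a positive denominator, then $G^*=(A-\psi(C^*)B)/\max_{C\in\CC_D}\ip BC$ satisfies \eqref{eq:gain}.

\subsection{Instantiation to specific concave multi-class performance metrics}
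Write $r_y=C_{yy}/\pi_y$ for the recalls. The AM metric is $\frac1n\sum_yr_y$ and the min-max metric is $\min_yr_y$. The G-, H- and Q-means have the form $F(\sum_y\phi_0(r_y))$, with
\[
\begin{array}{c|ccc}
&\text{G-mean}&\text{H-mean}&\text{Q-mean}\\\hline
\phi_0(r)&\log r&-1/r&-(1-r)^2\\
F(z)&\exp(z/n)&-n/z&1-\sqrt{-z/n}
\end{array}
\]
Theorem \ref{thm:concave} does not apply directly, since the priors are unknown and the G-mean is not Lipschitz.

Let $a=1/(2n^2)$ for the G- and H-means, and $a=0$ for the Q-mean. Let $\phi$ be the $C^1$ function on $\R$ that equals $\phi_0$ on $[a,1]$, has second derivative $-1$ on $(0,a)$, and is affine on each side of $[0,1]$. For these three metrics we run smoothed BayesCG on $\Psi(C)=\sum_y\phi(C_{yy}/\widehat\pi_y)$. For min-max we use $\Psi(C)=\min_yC_{yy}/\widehat\pi_y$. For AM we run Algorithm \ref{alg} on $\psi$ with $T=\lceil1/\tau\rceil$. If a class is missing from $S$, the output is arbitrary.

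\begin{cor}[\textbf{Rates for the AM, G-mean, H-mean, Q-mean and Min-max Metrics}]\label{cor:named}
Suppose $\pi_y\ge\pi_0>0$ for all $y$, and for the Q-mean suppose also that $\psi(C^*)\le1-\pi_0$. Let Assumption M hold for $G^*=\nabla\psi(C^*)$, or for some optimal gain matrix in the case of min-max. If $\tau\le m^{-1-\alpha/2}$, then
\[
\E_S\reg[\hh]=O(\epsilon^\theta+m^{-\lambda}),\qquad
\lambda=\begin{cases}(1+\alpha)/2&\text{for AM},\\ \max\{2,1+\alpha\}/2&\text{for the G-, H- and Q-means},\\ 1/2&\text{for min-max}.\end{cases}
\]
\end{cor}
With no margin assumption, the G-mean therefore has regret $O(\E\xi+1/m)$. By comparison, the smoothing used in \cite[Theorem 12 and Table 2]{RNA} leads to exponents of order $1/n$ for this metric.

\section{Matching Lower Bounds}\label{sec:lower}
To represent the family in Theorem \ref{thm:concave}, let
\[
\psi_\nu(C)=\tr C-k_\nu(C_{11}-C_{22}),\qquad k_\nu(z)=\frac14\int_0^{|z|}\min\{t^\nu,1\}\,dt .
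\]
This function is concave and $\frac54$-Lipschitz, with $\kappa(r)\le r^\nu$. For it, put $\lambda=\max\{1+\nu,\nu(1+\alpha)\}/2$.

\begin{thm}[\textbf{Minimax Lower Bounds}]\label{thm:lower}
Fix $n\ge2$, $\alpha\ge0$, $p\in[1,\infty]$ and $\pi_0\le1/(4n)$. Let $\psi$ be $\psi_\nu$ or one of the five metrics in Corollary \ref{cor:named}. There are constants $M,c>0$ with the following property. For every $m\ge1$, every $\epsilon\in[0,1]$ and every learner, there is a pair $(D,\heta)$ that satisfies the hypotheses of the corresponding upper bound and has
\[
\E_S\reg[\hh]\ge c\,(\epsilon^\theta+m^{-\lambda}).
\]
\end{thm}
The metric $\psi_0$ accounts for the first two rows of Table \ref{tab:rates}, and AM accounts for the third. The AM bound also shows that concavity over $\CC_D$ alone cannot give the margin-free $1/m$ rate. Since $\theta=1$ when $p=1$, no margin assumption improves the first term of \eqref{eq:old} as a function of $\E\xi$ alone. The exponent improves for every $p>1$ and $\alpha>0$.

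The rates remain optimal when $\heta$ must also be learned. Consider the nonparametric model of \cite{AT}, in which $\X=\R^d$, each $\eta_y$ lies in a ball of the H\"older space of order $s>0$, and the marginal satisfies the \emph{strong density assumption}. The latter means that its density is bounded above and below on a compact support, and that the support fills a fixed fraction of every small ball centered on it.

\begin{cor}[\textbf{Minimax Rates Over H\"older Classes}]\label{cor:holder}
Restrict this model to distributions satisfying the hypotheses of Corollary \ref{cor:named}, with $0\le\alpha\le d/s$ and sufficiently loose fixed constants. For the AM, G-mean, H-mean and Q-mean, the minimax expected regret from $m$ examples is $\Theta(m^{-s(1+\alpha)/(2s+d)})$. The same holds for min-max when $\alpha\le d/(2s)$.
\end{cor}

\section{Conclusion}
Mixtures of plug-in classifiers benefit from the margin of the optimal classifier, although the gain matrix that defines it is unknown. This strengthens the BayesCG guarantee under its original hypotheses and gives minimax rates for the standard concave metrics. The exponent of the class probability error is the same as for accuracy, while the exponent of the sampling error depends on the regularity of the metric. We leave open the sharp dependence on $n$ in the fast regime, and the exact rates for the individual micro and macro F-measures.

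\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:uc}}
By convexity, the supremum defining $\zeta$ may be taken over $\HH$. Viewing $u_G(x)$ as a label, $\zeta$ is then the uniform deviation of empirical means for the functions $(x,y)\mapsto A_{y,u_G(x)}$, where $A\in\{\pm1\}^{n\times n}$ and $G\in\R^{n\times n}$.

On $k$ points, $u_G$ is determined by the signs of $kn^2$ linear forms in the $n^2$ entries of $G$. Any $N\ge d$ linear forms in $d$ variables have at most $(22N/d)^d$ sign patterns, counting zeros \cite{GJ}. Shattering $k$ points thus requires $2^k\le(44k)^{n^2}$, so the class has VC dimension $V=O(n^2\log n)$. For such a class, the uniform deviation is $O(\sqrt{(V+\log(1/\delta))/m})$ with probability at least $1-\delta$ \cite[Section 3]{BBL}. Integrating the tail gives the moments.\qed

\subsection{Proof of Lemma \ref{lem:gamma}}
The first claim follows from convexity of $z\mapsto(z-\gamma)_+$. For the second, we may assume $z=\|Z\|_{L^p}>0$. If $p=\infty$, then $\Gamma(Z)\le z\P(\gamma\le z)\le Mz^{1+\alpha}$. Otherwise, use $(Z-\gamma)_+\le Z\1(\gamma\le t)+Z\1(Z>t)$ and H\"older's inequality to get
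\[
\Gamma(Z)\le z(Mt^\alpha)^{1-1/p}+z^pt^{1-p}.
\]
Now take $t=z^{p/(p+\alpha)}$.\qed

\subsection{Proof of Lemma \ref{lem:dis}}
(a) Pointwise, $\|\eta(h^*-h)^\top\|_1=\|h^*-h\|_1=2(1-\sum_y\min\{h_y,h_y^*\})\le2\chi_h$.

(b) If $u_G$ predicts $k$ at $x$, then $(g_y-g_k)^\top\heta\le0$ for all $y$. Hence, at $x$,
\[
\eta^\top G(h^*-e_k)\le\sum_{y\ne k}h_y^*(g_y-g_k)^\top(\eta-\heta)\le2\|G\|_\infty\,\xi\,(1-h_k^*).
\]
Since $1-h_k^*=\chi_{u_G}$, taking expectations proves the claim.

(c) The classifier $h^*$ maximizes $\E[\eta^\top G^*h]$, so almost surely it is supported on the labels of highest score. Thus $\eta^\top G^*(h^*-h)\ge0$. Where $\gamma>0$ the best label is unique, and $h$ chooses another label with probability $\chi_h$, losing at least $\gamma$.

(d) By (c) and \eqref{eq:gain}, $\reg[h]\ge\E[\gamma\chi_h]$. Subtracting this from twice the hypothesis gives $\reg[h]\le\E[(2Z-\gamma)\chi_h]+2b\le\Gamma(2Z)+2b$.\qed

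\subsection{Proof of Lemma \ref{lem:cg}}
Let $t_j=2/(j+1)$ and $A_j=j(j+1)/2$. Smoothness gives
\[
f(B_j)\ge(1-t_j)f(B_{j-1})+t_j\ell_j(U_j)-2\beta t_j^2 .
\]
Multiplying by $A_j$ yields $A_jf(B_j)\ge A_{j-1}f(B_{j-1})+j\ell_j(U_j)-4\beta$. Sum over $j$ and divide by $A_T$.\qed

\subsection{Proof of Lemma \ref{lem:comp}}
Let $B(C)$ be the maximizer in the definition of $f(C)$. The Moreau envelope is concave, its gradient is $(1/\mu)$-Lipschitz in the Euclidean norm, and $\nabla f(C)=(B(C)-C)/\mu\in\partial\Psi(B(C))$ \cite{PB}. Since $\Psi$ is $Ln$-Lipschitz in that norm, our choice of $\mu$ gives
\[
\Psi\le f\le\Psi+\tau/2,\qquad\|\nabla f\|_\infty\le L,\qquad\|B(C)-C\|_1\le\tau/L .
\]
Also, $f$ is $(1/\mu)$-smooth, so the error term in Lemma \ref{lem:cg} is $8/(\mu T)\le\tau/2$.

Put $E_j=\hC[u^j]-C[u^j]$ and $\bar E=\sum_jw_jE_j$. These matrices have $\ell_1$ norm at most $\zeta$, and $\hC[\hh]=\bar C+\bar E$. Apply Lemma \ref{lem:cg} to the empirical matrices $\hC[h^j]$. The tangent $\ell_j$ has slope $G^j$ and dominates $\Psi$ everywhere. By Lemma \ref{lem:dis}(b),
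\[
\ell_j(\hC[u^j])=\ell_j(C^*+E_j)-\ip{G^j}{C^*-C[u^j]}\ge\Psi(C^*+E_j)-2L\,\E[\xi\chi_{u^j}].
\]
Averaging gives
\begin{equation}\label{eq:raw}
\Psi(\bar C+\bar E)\ge\sum_jw_j\Psi(C^*+E_j)-W-\tau .
\end{equation}
The Lipschitz property now implies \eqref{eq:a}.

For \eqref{eq:b}, let $\omega=\zeta\kappa(\zeta)$. If $\|E\|_1\le\zeta$, $P\in\partial\Psi(C)$ and $P'\in\partial\Psi(C+E)$, then
\begin{equation}\label{eq:lin}
\Psi(C+E)\ge\Psi(C)+\ip{P'}E\ge\Psi(C)+\ip PE-\omega .
\end{equation}
Using \eqref{eq:lin} at $C^*$ in \eqref{eq:raw}, we get
\[
\Psi(\bar C+\bar E)\ge\Psi(C^*)+\ip G{\bar E}-\omega-W-\tau .
\]
Next reflect $\bar C$ about $\bar C+\bar E$. Adding the two instances of \eqref{eq:lin} at $\bar C+\bar E$ with $E=\pm\bar E$ gives
\[
\Psi(\bar C)\ge2\Psi(\bar C+\bar E)-\Psi(\bar C+2\bar E)-2\omega .
\]
Finally, concavity gives $\Psi(\bar C+2\bar E)\le\Psi(C^*)+\ip G{\bar C-C^*}+2\ip G{\bar E}$. When these three inequalities are combined, the terms $\ip G{\bar E}$ cancel, leaving
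\[
\Psi(\bar C)\ge\Psi(C^*)+\ip G{C^*-\bar C}-2W-4\omega-2\tau .
\]
This is \eqref{eq:b}.

For \eqref{eq:c}, apply Lemma \ref{lem:cg} to the population matrices $C[h^j]$ instead. The slope $P^j=\nabla f(C[h^{j-1}])$ and the matrix $G^j$ are supergradients of $\Psi$ at points within distance $\zeta+2\tau/L$ of each other. So $\|P^j-G^j\|_\infty\le\kappa(\zeta+2\tau/L)$, and Lemma \ref{lem:dis}(a,b) gives
\[
\Psi(C^*)-\ell_j(C[u^j])\le\ip{P^j}{C^*-C[u^j]}\le\E\big[(2L\xi+2\kappa(\zeta+2\tau/L))\chi_{u^j}\big].
\]
Averaging over $j$ proves \eqref{eq:c}.\qed

\subsection{Proof of Corollary \ref{cor:quasi}}
Each $\Psi_v$ is concave and $L$-Lipschitz. Let $v$ be the largest grid point not exceeding $\psi(C^*)$, and let $h$ be the corresponding output. Then $\Psi_v(C^*)=0$, and $\psi\ge v+\Psi_v$ on $\K$. By \eqref{eq:a},
\[
\reg[h]\le\tau-\Psi_v(C[h])\le2L\,\E[\xi\chi_h]+2L\zeta+2\tau .
\]
Apply Lemma \ref{lem:dis}(d). Selecting by empirical value costs at most a further $2L\zeta$.\qed

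\subsection{Proof of Corollary \ref{cor:named}}
Here $c$ denotes constants that depend only on $n$ and $\pi_0$ and may change from line to line. The regret is at most one, and $\P(\zeta>\pi_0/2)$ is exponentially small in $m$. We may therefore assume $\zeta\le\pi_0/2$. Then $|\widehat\pi_y-\pi_y|\le\zeta$ and $\widehat\pi_y\ge\pi_0/2$, and the Lipschitz constant of $\Psi$ lies in $[1,c]$.

Adding a constant to a row of $G^*$ changes neither \eqref{eq:gain} nor $\gamma$. For a differentiable function of the recalls we can thus take $G^*=\diag(\pi_y^{-1}\partial\psi/\partial r_y)$.

\medskip\noindent\emph{AM.} This metric is linear on $\CC_D$. On confusion matrices with row sums at least $\pi_0/2$, it is $c$-smooth and its gradient is bounded by $c$. So Theorem \ref{thm:smooth} applies.

\medskip\noindent\emph{Min-max.} We have $|\Psi-\psi|\le c\zeta$ on $\CC_D$. By \eqref{eq:a} and Lemma \ref{lem:dis}(d), $\reg[\hh]\le\Gamma(c\xi)+c\zeta+2\tau$.

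\medskip\noindent\emph{G-, H- and Q-means.} Let $r^*$ and $\bar r$ be the recall vectors of $h^*$ and $\hh$. Uniform guessing has all recalls equal to $1/n$. Comparing with it gives $\sum_y1/r_y^*\le n^2$ for the H-mean. For the G-mean it shows that all $r_y^*>0$, and first-order optimality gives $\sum_y(1/n-r_y^*)/r_y^*\le0$, which is the same inequality. In all three cases, then, $r_y^*\ge2a$.

The function $\phi$ is concave, has a bounded Lipschitz derivative, and is $1$-strongly concave on $[0,1]$. In particular, $\Psi$ has $\kappa(r)\le cr$. Define
\[
\Phi(r)=\sum_y\phi(r_y),\qquad v=r^*-\bar r,\qquad R=\Phi(r^*)-\Phi(\bar r),\qquad\Lambda=\nabla\Phi(r^*)^\top v .
\]
Each $F$ is increasing and convex, and $0<F'(\Phi(r^*))\le c$. For the Q-mean, this uses $\psi(C^*)\le1-\pi_0$. Since $F'(\Phi(r^*))\Lambda=\ip{G^*}{C^*-\bar C}$, Lemma \ref{lem:dis}(c) and strong concavity give
\begin{equation}\label{eq:strong}
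\Lambda\ge\E[\gamma\chi_{\hh}]/c\ge0,\qquad R\ge\Lambda+\tfrac12\|v\|_2^2 .
\end{equation}
We also have $\reg[\hh]\le cR$. Indeed, if all $\bar r_y\ge a$, then $\phi=\phi_0$ at both recall vectors, and this follows from convexity of $F$. Otherwise $a>0$ and $R\ge a^2/2$, while the regret is at most one.

Now $\Psi(C)=\widehat\Phi(r)$ on $\CC_D$, where $\widehat\Phi(r)=\sum_y\phi(\pi_yr_y/\widehat\pi_y)$. On $[0,1]^n$ we have $\|\nabla\widehat\Phi-\nabla\Phi\|_2\le c\zeta$. Hence \eqref{eq:b} with $G=\nabla\Psi(C^*)$ yields
\[
R+\Lambda\le2W+c\zeta^2+2\tau+c\zeta\|v\|_2 .
\]
By \eqref{eq:strong}, $c\zeta\|v\|_2\le c^2\zeta^2+R/2$. Therefore $R\le4W-2\Lambda+c(\zeta^2+\tau)$, and the lower bound on $\Lambda$ gives
\begin{equation}\label{eq:first}
\reg[\hh]\le c\,\Gamma(c\xi)+c(\zeta^2+\tau).
\end{equation}
Alternatively, $\|v\|_2\le c\,\E\chi_{\hh}$ by Lemma \ref{lem:dis}(a), so \eqref{eq:c} yields $R\le W+c(\zeta+\tau)\E\chi_{\hh}+\tau$. Lemma \ref{lem:dis}(d) then gives
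\begin{equation}\label{eq:second}
\reg[\hh]\le\Gamma(c\xi+c\zeta+c\tau)+c\tau .
\end{equation}
Lemmas \ref{lem:uc} and \ref{lem:gamma} convert all these bounds into the stated rates. In particular, \eqref{eq:first} gives the exponent $1$ and \eqref{eq:second} gives $(1+\alpha)/2$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
It suffices to prove the two terms separately.

\medskip\noindent\emph{A symmetric construction.} Take a distribution on a set $\X_0$ and a function $f:\X_0\to[-\frac12,\frac12]$. Let the instance be $(k,x)$, where $k$ is uniform on $[n]$ and independent of $x$. With indices modulo $n$, set
\begin{equation}\label{eq:sym}
\eta(k,x)=\tfrac{1+f(x)}2\,e_k+\tfrac{1-f(x)}2\,e_{k+1}.
\end{equation}
The priors are uniform, so each of our metrics satisfies $\psi(C)\le\tr C$ on $\CC_D$, with equality when the diagonal is constant. Choosing between $k$ and $k+1$ by the sign of $f$ maximizes the trace and gives a constant diagonal. This rule is therefore $\psi$-optimal, with value at most $3/4$. We have $G^*=I$ and $\gamma=|f|$, and Lemma \ref{lem:dis}(c) gives
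\begin{equation}\label{eq:low}
\reg[h]\ge\E[|f|\chi_h].
\end{equation}

\noindent\emph{The term $\epsilon^\theta$.} Assume $\epsilon>0$, and let $z=\frac12\epsilon^{p/(p+\alpha)}$, read as $\epsilon/2$ when $p=\infty$. Take $\X_0=\{0,\dots,2m\}$. Each $i\ge1$ has mass $z^\alpha/(2m)$ and $f(i)=\sigma_iz$, where the $\sigma_i$ are independent uniform signs. The point $0$ has the remaining mass and $f(0)=1/2$. Define $\heta$ by replacing every $\sigma_i$ with zero. Then $\|\xi\|_{L^p}=z^{1+\alpha/p}\le\epsilon$, and Assumption M holds with $M=2^\alpha$.

Each $i\ge1$ is absent from $S$ with probability at least $1/2$. In that case $\sigma_i$ is independent of the learner's input, and the expected disagreement at $(k,i)$ is at least $1/2$. By \eqref{eq:low}, some choice of signs forces expected regret at least $z^{1+\alpha}/4=2^{-3-\alpha}\epsilon^\theta$.

\medskip\noindent\emph{The term $m^{-\lambda}$.} Let $\X=\{0,\dots,n\}$ and $\heta=\eta$, where
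\[
\eta(0)=\tfrac12(e_1+e_2),\qquad\eta(y)=\tfrac12e_y+\tfrac1{2n}\1\quad(y\in[n]).
\]
Let $D_+$ have masses $q_0,\dots,q_n$, and let $h_+$ predict $y$ at $y\in[n]$ and $2$ at $0$. With $b=(n+1)/(2n)$,
\begin{equation}\label{eq:two}
\pi_y=\frac{q_y}2+\frac{1-q_0}{2n}+\frac{q_0}2\1(y\le2),\qquad C[h_+]_{yy}=bq_y+\frac{q_0}2\1(y=2).
\end{equation}
For small constants $c_1,c_2>0$, put $t=c_1/\sqrt m$ and choose $g$ and $q_0$ as follows:
\[
\begin{array}{c|cccc}
&\text{AM}&\text{G-, H-, Q-mean}&\psi_\nu&\text{min-max}\\\hline
g&t&t&t^\nu&1\\
q_0/c_2&t^\alpha&\min\{t,t^\alpha\}&\min\{t,t^{\nu\alpha}\}&t
\end{array}
\]
In every case $q_0\le g^\alpha$ and $gq_0=\Theta(m^{-\lambda})$. We shall find masses $q_y=(1-q_0)/n+O(t)$ and a supergradient $\diag(w)$ of $\psi$ over $\CC_{D_+}$ at $C[h_+]$ such that
\begin{equation}\label{eq:w}
\min_yw_y\ge\tfrac12,\qquad\max_yw_y\le2\min_yw_y,\qquad w_2-w_1=\Omega(g).
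\end{equation}
Except for min-max, take $(q_1,\dots,q_n)=\frac{1-q_0}n\1+t(e_1-e_2)$, so that $\pi_1-\pi_2=t$, and let $\diag(w)$ be the gradient.
\begin{itemize}
\item For AM, $w_y=1/(n\pi_y)=1+O(t+q_0)$ and $w_2-w_1\ge t/n$.

\item For the G-, H- and Q-means, $w_y=F'\phi_0'(r_y)/\pi_y$, where $F'$ is evaluated at $\sum_k\phi_0(r_k)$. This is a smooth function of $(t,q_0)$ near the origin, where it equals one. When $q_0=0$, the recall $r_y=2bq_y/(q_y+1/n)$ increases with $q_y$, so $r_2\le r_1$. Since $\phi_0'$ is positive and decreasing,
\[
w_2-w_1\ge F'\phi_0'(r_1)(1/\pi_2-1/\pi_1)=\Omega(t).
\]
Allowing $q_0\le c_2t$ changes $w$ by $O(c_2t)$, which preserves this bound for small $c_2$. The value of the metric is $b+O(t)\le7/8\le1-\pi_0$.

\item For $\psi_\nu$, we have $z=C[h_+]_{11}-C[h_+]_{22}=2bt-q_0/2\ge t/2$ and $w=\1+k_\nu'(z)(e_2-e_1)$. Here $(t/2)^\nu/4\le k_\nu'(z)\le1/4$.

\item For min-max, put $r=b(1-q_0)+q_0/2$, and use \eqref{eq:two} to solve $C[h_+]_{yy}=r\pi_y$ for $q_y$. This gives $q_y=1/n+O(q_0)$. Summing the equations gives
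\[
(b-r/2)\sum_{y\ge1}q_y=\tfrac12r(1+q_0)-\tfrac12q_0=(b-r/2)(1-q_0),
\]
so the masses sum to one. Take $w$ proportional to $\1+e_2$, with $\sum_yw_y\pi_y=1$. Then $\psi(C)\le\ip{\diag(w)}C$ on $\CC_{D_+}$, with equality at $C[h_+]$ because all its recalls equal $r$.
\end{itemize}

Set $G^*=\diag(w)$. By \eqref{eq:w}, label $y$ wins at the instance $y\in[n]$ by at least $((n+1)w_y-\max_kw_k)/(2n)\ge1/8$. Label $2$ wins at the instance $0$ by $(w_2-w_1)/2=\Omega(g)$. Hence $h_+$ maximizes $\ip{G^*}{C[h]}$. It is therefore $\psi$-optimal, and \eqref{eq:gain} holds. Since $q_0\le g^\alpha$, Assumption M holds with a constant $M$. All priors are at least $1/(4n)$.

Obtain $D_-$ by exchanging $q_1$ and $q_2$. By symmetry it has the same properties, except that its optimal label at $0$ is $1$. We have
\[
\mathrm{KL}(D_+^m\|D_-^m)=m(q_1-q_2)\log(q_1/q_2)=O(c_1^2).
\]
For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. Any learner thus has $\E_+[1-\hh_2(0)]+\E_-[1-\hh_1(0)]\ge1/2$. By Lemma \ref{lem:dis}(c) and \eqref{eq:gain}, its expected regret is $\Omega(gq_0)$ under one of the two distributions.\qed

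\subsection{Proof of Corollary \ref{cor:holder}}
\emph{Upper bound.} Let $\epsilon=m^{-s/(2s+d)}$, and use half the data to estimate each $\eta_y$ by local polynomials. Under the stated assumptions, \cite[Theorem 3.2]{AT} gives
\[
\P(|\heta_y(x)-\eta_y(x)|\ge t)\le c\exp\big(-t^2/(c\epsilon^2)\big)
\]
for all $t>0$ and almost all $x$, uniformly over the model. Project $\heta(x)$ onto $\Delta_n$, which does not increase its Euclidean error. The $k$th moment of $\xi(x)$ over the training data is then $O(\epsilon^k)$ for each $k$.

For a constant $K$, the mean of $(K\xi(x)-\gamma(x))_+$ is consequently $O(\min\{\epsilon,\ \epsilon^{2+\alpha}\gamma(x)^{-1-\alpha}\})$. Integrate over $\{\gamma\le\epsilon\}$ and over the sets $\{2^k\epsilon<\gamma\le2^{k+1}\epsilon\}$ for $k\ge0$. By Assumption M, the mean of $\Gamma(K\xi)$ is $O(\epsilon^{1+\alpha}\sum_k2^{-k})=O(\epsilon^{1+\alpha})$. The bounds in the proof of Corollary \ref{cor:named}, applied to the other half of the data, give expected regret $O(\epsilon^{1+\alpha}+m^{-\lambda})$. The first term dominates in all the stated cases.

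\medskip\noindent\emph{Lower bound.} We use the bump construction of \cite{AT}, adding a ramp to remove ties. Divide $[0,1]^d$ into cells of side $1/N$ with centers $x^i$, where $N=\lceil m^{1/(2s+d)}\rceil$. Let the marginal be uniform on the union of the concentric cubes of side $1/(2N)$. It satisfies the strong density assumption uniformly in $N$.

Let $\rho=\lceil N^{1-s\alpha/d}\rceil/N$, so that $N^{-s\alpha/d}\le\rho\le2N^{-s\alpha/d}$. Let $\varphi\ge0$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to one on $[-\frac14,\frac14]^d$. For a small constant $c_1$, set
\[
f(x)=c_1\sum_{l=1}^d(x_l-\rho)_+^s+c_1N^{-s}\sum_i\sigma_i\varphi(N(x-x^i)).
\]
The signs $\sigma_i$ are free for cells inside $[0,\rho]^d$ and equal $+1$ elsewhere. Apply \eqref{eq:sym}, placing the $n$ copies on separated translates of the cube. Extend $\eta$ between them by a fixed smooth partition of unity. Its H\"older norm is bounded uniformly in $N$ and in the signs.

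On the support, $|f|\ge c_1N^{-s}$. For $N^{-s}\le t\le1$, the inequality $|f(x)|\le c_1t$ forces $x\in[0,\rho+t^{1/s}]^d$. Since $s\alpha\le d$, this event has probability at most $2^d(3t^{\alpha/d})^d=6^dt^\alpha$. So Assumption M holds.

Flipping one free sign changes the law of the sample by a KL divergence of $O(c_1^2mN^{-d-2s})=O(c_1^2)$. For small $c_1$, the total variation distance is at most $1/2$. Under uniform random signs, the expected disagreement on each free cell is therefore at least $1/4$. These cells have total mass $\rho^d$, so \eqref{eq:low} gives an average expected regret of at least $c_1N^{-s}\rho^d/4=\Omega(m^{-s(1+\alpha)/(2s+d)})$.\qed

\end{document}
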